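# Lower and Upper Bounds on Prior Sampling in Experimental Design for Estimate-then-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Frazier design experiments for estimate-then-optimize by drawing parameters from a prior, solving the decision problem at each draw, and minimizing the average of a regret criterion. We study how close any procedure using $m$ such solves can come to the best fixed design. Take any finite menu of scalar linear experiments that identifies $p\ge2$ parameters, and any prior with a density. Consider smooth problems in which the locally optimal value of the criterion has prior mean at least 1 and never exceeds $R\ge4$. For $m\ge R$, the best worst-case expected approximation ratio is $1+\Theta(p\sqrt{R/m})$, with universal constants, even if the solves are placed adaptively. For fixed $R$ and a small fixed tolerance, order $p^2$ solves are therefore necessary and sufficient. If only the second moment of the locally optimal value is bounded, the order is $p^3$. A log-determinant penalty on the empirical criterion attains these rates, while the unpenalized procedure has an unbounded worst-case ratio for every $m$. For nonlinear models with $K$ experiments, the upper bound holds with $K$ in place of $p$. We show that this is tight for two-parameter logistic pricing when the prior is available only through draws.

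## 1 Introduction

Suppose an experiment must be planned now, to support a later decision $x$ that depends on unknown parameters $\theta\in\mathbb R^p$. The planner can rehearse the decision at hypothetical values of $\theta$. One rehearsal might mean:

- optimizing a testing policy in an epidemic simulator for one contact matrix;
- finding the best price for one demand curve;
- solving a capacity planning model for one set of arrival rates.

Tan and Frazier (2022) turn such rehearsals into a design method for estimate-then-optimize, the practice of minimizing an objective $f(x,\hat\theta)$ at an estimate $\hat\theta$. Their regret bound leads them to the criterion $\operatorname{Tr}(D\Sigma D^\top)$, where $D$ is the mixed derivative of $f$ at the optimum and $\Sigma$ is the estimator's normalized covariance. Since $D$ depends on $\theta$, they average the criterion over $m$ draws from a prior. Each draw requires solving the decision problem. They give no guarantee for this last approximation.

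One might expect a modest $m$ to suffice, since each solve reports the sensitivity of the decision to all $p$ parameters at once. The difficulty comes from rare scenarios. A parameter that matters only with prior probability $r$ deserves a share of about $\sqrt r$ of the observations. When $r\approx1/p^2$, a constant fraction of the parameters can together deserve a constant share of the budget, although each shows itself only once in $p^2$ draws.

We determine how far the procedure can be improved. Our assumptions concern the *locally optimal value*, the smallest value of the criterion available to a planner who knows $\theta$. We scale it to have prior mean at least 1.

- **Upper bound.** If this value is at most $R$, a log-determinant penalty gives an expected approximation ratio of at most $1+3N\sqrt{R/m}$. Here $N$ is the number of experiments. When the information matrices do not depend on $\theta$, one may instead take $N=p$ (Theorem 3.1).
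- **Lower bound.** For $p\ge2$ and $m\ge R\ge4$, the rate $p\sqrt{R/m}$ cannot be improved for *any* finite identifying menu of scalar linear experiments or *any* prior with a density. This holds for all procedures that make $m$ adaptively placed solves. The bounds also match when only a moment of order $q>1$ is bounded (Theorem 4.2).
- **Smoothness saves little.** The hard objectives above can have large derivatives. For coordinate sampling under a standard normal prior, with $R=4$ and $5m\le2^p$, the lower bound survives up to a factor $\log^2(2m)$ with all smoothness constants at most 1 (Theorem 6.2).

These results matter most when each solve requires an expensive simulation. They are worst-case statements, and do not imply that the numerical studies of Tan and Frazier used too few draws.

Section 2 discusses earlier work. Section 3 gives the setting and the upper bound, and Section 4 gives the lower bound. Section 5 converts them into a budget of solves. Section 6 revisits the three examples of Tan and Frazier, and Section 7 concludes. Proofs are in the appendix.

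## 2 Related Work

Averaging a local design criterion over a prior is standard (Chaloner and Verdinelli, 1995), and the trace criterion belongs to the classical theory of optimal design (Elfving, 1952; Pukelsheim, 2006). Combining several criteria in one objective is also classical (Cook and Wong, 1994). Beck et al. (2018) and Jakeman et al. (2026) study how accurately Monte Carlo methods evaluate a design objective at a given design. Our question is how good the selected design can be.

Several papers develop decision-oriented designs that adapt to incoming data. Wagenmaker et al. (2021) prove matching bounds for a Hessian-weighted criterion in linear dynamical systems. Higbee (2026) gives asymptotically optimal two-wave designs for policy choice, and Wan et al. (2026) treat sequential design for predict-then-optimize. These papers count observations. We count solves made before any observation is collected.

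The closest upper bound we know is due to Borsos et al. (2018). They study online importance sampling, whose loss has the same form as our criterion under coordinate sampling. Their full-information result, converted from online to batch, gives an excess of order $p\sqrt{BL^*/m}+p^2B/m$ in the notation of Section 3. For that menu, with bounded values and large $m$, the upper rate is therefore theirs. Their analysis uses the separable form of the loss. Our bound covers arbitrary menus, parameter-dependent information and heavy tails, and it has no $p^2B/m$ term. We know of no earlier lower bound on the number of solves.

General guarantees for sample average approximation usually require Lipschitz losses, whereas our loss is unbounded near singular designs. We use leave-one-out stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). The stabilizing effect of logarithmic barriers is familiar from online portfolio selection and its matrix version (see Zimmert et al., 2022). Our additional step bounds the squared loss of each draw by its locally optimal value times a leverage score. The lower bound combines the equivalence theorem of Kiefer and Wolfowitz (1960) with Bakhvalov's method of hiding functions in disjoint cells (see Novak, 1988).

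## 3 General Bound for Designs Computed from Prior Draws

There are $K$ available experiments. One observation from experiment $a$ has information matrix $\mathcal I_a(\theta)\succeq0$, and we assume $\sum_a\mathcal I_a(\theta)\succ0$. For $t\in[0,\infty)^K$, write $|t|=\sum_at_a$ and $M_\theta(t)=\sum_at_a\mathcal I_a(\theta)$. A *design* is a vector $w\ge0$ with $|w|=1$.

Let $x^*(\theta)$ minimize $f(\cdot,\theta)$, and let $D(\theta)=\partial^2f/\partial x\,\partial\theta$ at $(x^*(\theta),\theta)$. For a prior $\pi$, define
$$
\ell_\theta(t)=\operatorname{Tr}\!\big(D(\theta)M_\theta(t)^{-1}D(\theta)^\top\big),\qquad L(w)=\mathbb E_\pi\ell_\theta(w),
$$
$$
L^*=\inf_wL(w),\qquad o(\theta)=\inf_w\ell_\theta(w).
$$
If $M_\theta(t)$ is singular, replace it by $M_\theta(t)+\epsilon I$ and let $\epsilon\downarrow0$. Both infima are unchanged if all weights are required to be positive.

The function $L$ is criterion (1) of Tan and Frazier, without the factor $1/n$ for the number of observations. The function $o$ is the locally optimal value. Comparison with the uniform design gives $\mathbb E_\pi o\le L^*\le K\,\mathbb E_\pi o$.

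Our procedure uses an $N\times N$ matrix $J(t)=\sum_at_aJ_a$, chosen in one of two ways:

- In every model, we may take $J(t)=\operatorname{diag}(t)$ and $N=K$.
- If the information matrices do not depend on $\theta$, we may take $J(t)=M(t)$ and $N=p$.

Given $B>0$ and independent draws $\theta^{(1)},\dots,\theta^{(m)}$ from $\pi$, solve the convex program
$$
\hat t\in\operatorname*{arg\,min}_{t\ge0,\ J(t)\succ0}\ \sum_{i=1}^m\ell_{\theta^{(i)}}(t)+|t|-\sqrt B\,\log\det J(t),
\qquad \hat w=\frac{\hat t}{|\hat t|}. \tag{1}
$$
Without the last term, this amounts to minimizing the empirical criterion, as Tan and Frazier do. Below, $\mathbb E$ averages over the randomness of the procedure.

**Theorem 3.1.** *Suppose $\mathbb E_\pi o<\infty$. For every $m\ge1$ and $B>0$, the design (1) satisfies*
$$
\mathbb EL(\hat w)\le L^*+3N\sqrt{\frac{BL^*}{m+1}}+\Big(N+\sqrt{mL^*/B}\Big)\,\mathbb E_\pi(o-B)_+ .
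$$

The last term vanishes when $o\le B$. The proof allows $D(\theta)$ to be any measurable matrix function. It therefore also covers the Hessian-weighted criterion, in which $D$ is replaced by $(\partial_x^2f)^{-1/2}D$.

To obtain a ratio, we fix the scale and the tails of $o$.

**Assumption 3.2 (Moments of the Locally Optimal Value).** For known $q\in(1,\infty]$ and $R\ge4$, we have $\mathbb E_\pi o\ge1$ and $\|o\|_{L^q(\pi)}\le R$.

Let $q'=q/(q-1)$, with $q'=1$ and $1/q=0$ when $q=\infty$. Define
$$
\bar m=\frac m{R^{q'}},\qquad \alpha=\frac1{1+q'},\qquad \eta=\frac N{\bar m^{\alpha}},\qquad
\Delta_N=\max\big\{\eta,\ \eta^{\,1-1/(2q)}\big\}.
$$
For $q=\infty$, this is $\Delta_N=N\sqrt{R/m}$.

**Corollary 3.3.** *Under Assumption 3.2, there is a choice of $B$, depending only on $N,m,q,R$, for which $\mathbb EL(\hat w)\le(1+5\Delta_N)L^*$.*

## 4 Lower Bound for Linear Experiments

**Assumption 4.1 (Scalar Linear Experiments).** Experiment $a$ returns $v_a^\top\theta$ plus independent standard normal noise, so that $\mathcal I_a=v_av_a^\top$. The vectors $v_1,\dots,v_K$ span $\mathbb R^p$, where $p\ge2$. The prior has a Lebesgue density.

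An *$m$-call procedure* knows the menu and the prior. It chooses up to $m$ points of $\mathbb R^p$, adaptively and possibly at random. A call at $\theta$ returns $f(\cdot,\theta)$ and all its derivatives at that parameter, and hence also $x^*(\theta)$ and $D(\theta)$. The procedure then outputs a design. This class includes (1), as well as methods based on quadrature or adaptive importance sampling.

Our hard problems have a scalar decision and the form
$$
f(x,\theta)=\tfrac12\big(x-g(\theta)\big)^2, \tag{2}
$$
where $g$ is smooth with bounded first and second derivatives. They satisfy Assumptions 3.1–3.3 of Tan and Frazier, with strong convexity constant $\rho=1$ and smoothness constants $\beta_1=1$ and $\beta_2=\sup\|\nabla^2g\|$. Here $D=-\nabla g^\top$.

For these problems the criterion measures actual asymptotic regret. If $M(w)\succ0$ and $\hat\theta-\theta\sim\mathcal N(0,M(w)^{-1}/n)$, dominated convergence shows that $n$ times the prior-averaged regret of estimate-then-optimize tends to $L(w)/2$.

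**Theorem 4.2.** *There is a universal $c>0$ with the following property. Fix any menu and prior satisfying Assumption 4.1, and let $q\in(1,\infty]$, $R\ge4$ and $m\ge R^{q'}$. For every $m$-call procedure, some objective (2) satisfying Assumption 3.2 has*
$$
\mathbb EL(\hat w)\ge(1+c\,\Delta_p)\,L^*.
$$

In this theorem $\beta_2$ is finite but may depend on all the fixed quantities, including $m$. Theorem 6.2 gives a version with $\beta_2\le1$.

## 5 Application to Experimental Design

Together, the two bounds tell a planner how many solves to budget.

**Corollary 5.1.** *Fix a menu and prior satisfying Assumption 4.1. Let $m(\varepsilon)$ be the least number of calls with which some procedure guarantees $\mathbb EL(\hat w)\le(1+\varepsilon)L^*$ for all smooth objectives satisfying Assumption 3.2. With $c\le1$ as in Theorem 4.2, and for $0<\varepsilon<c$,*
$$
p\Big(\frac{c^2pR}{\varepsilon^2}\Big)^{q'}\le m(\varepsilon)\le\Big\lceil p\Big(\frac{25\,pR}{\varepsilon^2}\Big)^{q'}\Big\rceil .
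$$

Thus $m(\varepsilon)$ has order $p^2R/\varepsilon^2$ when $o$ is bounded, and order $p^3R^2/\varepsilon^4$ when only its second moment is bounded.

These orders do not depend on the size or geometry of the menu, or on the shape of the prior. They are attained with independent draws, so adaptive placement of the solves saves at most a constant factor in the worst case, for each fixed $q$.

## 6 Examples

### 6.1 Sampling Normal Coordinates

Let experiment $a$ observe $\theta_a$ with unit variance, and let the decision be scalar. Then $\ell_\theta(w)=\sum_aD_a(\theta)^2/w_a$ and $o(\theta)=\|D(\theta)\|_1^2$. Program (1) has the closed form
$$
\hat w_a\ \propto\ \frac{\sqrt B}2+\sqrt{\frac B4+\sum_{i=1}^mD_a(\theta^{(i)})^2}.
$$
Setting $B=0$ gives the unpenalized design, which has no guarantee even on well-conditioned problems.

**Proposition 6.1.** *Take coordinate sampling with $p=2$ and a standard normal prior. For every $m$ and every $A>0$, there is an objective (2) with $\beta_2\le1$ and $1\le o\le4$ for which the unpenalized design has $L(\hat w)\ge AL^*$ with probability at least $0.99$.*

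Nor does good conditioning remove the need for nearly $p^2$ solves.

**Theorem 6.2.** *Take coordinate sampling with $p\ge2$ and a standard normal prior, and suppose $1\le m\le2^p/5$. For every $m$-call procedure, there is an objective (2) with $\beta_2\le1$ and $1\le o\le4$ everywhere such that*
$$
\mathbb EL(\hat w)\ge\Big(1+\frac{c\,p}{\sqrt m\,\log^2(2m)}\Big)L^*,
$$
*where $c>0$ is universal.*

### 6.2 Logistic Pricing

A customer offered price $x$ buys with probability $Q(x,\theta)=1/(1+e^{\theta_0+\theta_1x})$, and the objective is $f(x,\theta)=-xQ(x,\theta)$. Experiment $a$ offers price $y_a$. Its information matrix is $V(y_a,\theta)(1,y_a)^\top(1,y_a)$, where $V=Q(1-Q)$.

Because the information depends on $\theta$, Theorem 3.1 applies with $N=K$. Although there are only two parameters, this dependence on $K$ is necessary. In the next result the objective is known and the prior is available only through draws.

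**Theorem 6.3.** *Fix any $K\ge2$ distinct positive prices and any $m\ge1$. There are a number $B>0$ and a finite family of finitely supported priors, each with $B/2\le o\le B$ on its support, with the following property. Every procedure that sees only $m$ independent draws satisfies, for some prior in the family,*
$$
\mathbb EL(\hat w)\ge\big(1+cK/\sqrt m\big)L^*,
$$
*where $c>0$ is universal.*

On the same family, Theorem 3.1 gives a ratio of at most $1+3\sqrt2\,K/\sqrt m$.

### 6.3 Contact Tracing

With $K$ social groups, the pandemic model of Tan and Frazier has $p=K^2$ contact rates. A trace in group $a$ measures one column of the contact matrix. Let $\mathcal I_a(\theta)$ be the inverse covariance of that measurement, padded with zeros. Then $M_\theta(w)^{-1}/n$ is the covariance of the sample means, and Theorem 3.1 applies to their criterion with $N=K$. Under Assumption 3.2 with $q=\infty$, a ratio of $1+\varepsilon$ is guaranteed once $m\ge9K^2R/\varepsilon^2$. This is linear in $p$, so Theorem 4.2 does not extend to all vector-valued measurements.

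## 7 Conclusion

Under a moment bound on the locally optimal value, a log-determinant penalty gives the design procedure of Tan and Frazier a guarantee for finitely many prior draws. For scalar linear experiments, no procedure using the same number of solves improves its worst-case excess by more than a constant factor.

Two questions remain open. For vector-valued experiments, we do not know which property of a given menu determines the rate. We also do not know the correct logarithmic factor in Theorem 6.2. Finally, our lower bounds concern designs fixed before data are collected, and do not apply to a planner who can first run a pilot experiment.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Put $\gamma=\sqrt B$ and $\langle X,Y\rangle=\operatorname{Tr}(XY)$.

For either choice of $J$, we can regard $\ell_\theta$ as a function of a positive definite matrix $J$. (For the first choice, it depends only on the diagonal.) This function is nonnegative, differentiable, convex, nonincreasing in the semidefinite order, and homogeneous of degree $-1$.

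The objective in (1) tends to infinity as $|t|\to\infty$ or $\det J(t)\to0$, so a minimizer exists. Strict convexity of $-\log\det$ makes $J(\hat t)$ unique, and then $|\hat t|$ is unique too. Hence ties do not affect $\ell_\theta(\hat w)$.

Take $m+1$ independent draws, with losses $\ell_0,\dots,\ell_m$ and locally optimal values $o_0,\dots,o_m$. Let $t$ solve (1) with all of them, and let $t^i$ solve it with draw $i$ omitted. By exchangeability and homogeneity,
$$
(m+1)\,\mathbb EL(\hat w)=\mathbb E\sum_i|t^i|\,\ell_i(t^i). \tag{3}
$$
Define
$$
x_i=\ell_i(t),\qquad \Lambda=\inf_w\sum_j\ell_j(w),\qquad \Lambda_i=\inf_w\sum_{j\ne i}\ell_j(w)\le\Lambda .
$$

**Step 1: optimality conditions.** Let $J=J(t)$, and let $G_i\succeq0$ be minus the matrix gradient of $\ell_i$ at $J$. Euler's identity gives $\langle G_i,J\rangle=x_i$. Put $P=\sum_iG_i+\gamma J^{-1}$. The objective cannot decrease when one coordinate of $t$ is increased or when $t$ is rescaled. Therefore
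$$
\langle P,J_a\rangle\le1\ \text{ for all }a,\qquad |t|=\sum_ix_i+\gamma N. \tag{4}
$$

**Step 2: bounding the fitted losses.** For a design $w$ with positive weights and any $\lambda>0$, convexity gives
$$
\ell_i(w)/\lambda=\ell_i(\lambda w)\ge2x_i-\lambda\langle G_i,J(w)\rangle .
$$
Optimizing over $\lambda$ yields
$$
x_i^2\le\ell_i(w)\,\langle G_i,J(w)\rangle. \tag{5}
$$
Let $\tau_i=\min\{1,\operatorname{Tr}(P^{-1}G_i)\}$. Then $G_i\preceq\tau_iP$ and $\sum_i\tau_i\le N$. By (4), $\langle P,J(w)\rangle\le1$. Taking the infimum over $w$ in (5) gives
$$
x_i^2\le o_i\tau_i. \tag{6}
$$
The same argument applies to $\sum_i\ell_i$, because $\sum_iG_i\preceq P$. It also applies to the problem without draw $i$, where we combine it with that problem's version of (4). We obtain
$$
\sum_ix_i\le\sqrt\Lambda,\qquad |t^i|\le\sqrt{\Lambda_i}+\gamma N. \tag{7}
$$

**Step 3: removing one draw.** Let $J'=J(t^i)$ and $F(s)=\sum_{j\ne i}\ell_j(s)+|s|$. Optimality of $t$ and $t^i$ gives
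$$
\nabla F(t)^\top(t^i-t)-\langle G_i+\gamma J^{-1},J'-J\rangle\ge0,
$$
$$
\nabla F(t^i)^\top(t-t^i)-\gamma\langle J'^{-1},J-J'\rangle\ge0 .
$$
Adding these and using convexity of $F$,
$$
\gamma\langle J^{-1}-J'^{-1},J'-J\rangle\le\langle G_i,J-J'\rangle .
$$
Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $J^{-1/2}J'J^{-1/2}$. The left side equals $\gamma\sum_k(1-\lambda_k)^2/\lambda_k$, and the right side is at most $(1-\lambda_1)x_i$. If $\lambda_1<1$, this gives $1/\lambda_1\le1+x_i/\gamma$. That inequality is trivial otherwise. Since $J'\succeq\lambda_1J$,
$$
\ell_i(t^i)\le x_i+x_i^2/\gamma. \tag{8}
$$

**Step 4: summation.** Let $y_i=\big(x_i^2-(o_i-B)_+\big)_+$. By (6), $y_i\le B\tau_i\le B$. Also $y_i\le x_i^2$, so $y_i\le\sqrt B\,x_i$. Hence $\sum_iy_i\le\min\{BN,\sqrt{B\Lambda}\}$. Using (7),
$$
\sum_i|t^i|\Big(x_i+\frac{y_i}\gamma\Big)
\le\Lambda+\gamma N\sqrt\Lambda+\frac{\sqrt\Lambda}\gamma\sum_iy_i+N\sum_iy_i
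\le\Lambda+3N\sqrt{B\Lambda}.
$$
By (8), the sum in (3) exceeds the left side by at most $\sum_i|t^i|(o_i-B)_+/\gamma$. Here $|t^i|$ is independent of $o_i$. Finally, $\mathbb E\Lambda\le(m+1)L^*$ and $\mathbb E\Lambda_i\le mL^*$. Taking expectations and applying (7) and Jensen's inequality proves the theorem. ∎

### A.2 Proof of Corollary 3.3

We have $L^*\ge\mathbb E_\pi o\ge1$. For $q=\infty$, take $B=R$.

For finite $q$, write $B=R^{q'}b$. Then $\mathbb E_\pi(o-B)_+\le R^qB^{1-q}=b^{1-q}$, so
$$
\frac{\mathbb EL(\hat w)}{L^*}-1\le3N\sqrt{b/\bar m}+Nb^{1-q}+\sqrt{\bar m/b}\;b^{1-q}.
$$
If $\eta\le1$, take $b=(\bar m/N)^{1/q}$. The right side is $3\Delta_N+\Delta_N^2+\Delta_N\le5\Delta_N$. If $\eta>1$, take $b=\bar m^{1/(2q-1)}$. The right side is $3\eta+\eta+1\le5\Delta_N$. ∎

### A.3 A Lemma for the Lower Bounds

The Kiefer–Wolfowitz theorem states that a design $\nu$ maximizing $\det M(\nu)$ satisfies $v_a^\top M(\nu)^{-1}v_a\le p$ for all $a$, with equality on its support. An invertible linear change of parameters leaves $\ell$, $o$ and $L$ unchanged. After such a change and a relabeling, we may assume
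$$
\sum_a\nu_av_av_a^\top=I/p,\qquad \|v_a\|\le1\ \text{ for all }a,\qquad\|v_1\|=1. \tag{9}
$$
The coordinate menu already has this form. Under (9), every design has $\operatorname{Tr}M(w)\le1$, so $o\ge\|\nabla g\|^2$.

If $\nabla g=\sum_au_a(\theta)v_a$, Cauchy–Schwarz gives $\ell_\theta(w)\le\sum_au_a(\theta)^2/w_a$. Optimizing the weights,
$$
\sqrt{o(\theta)}\le\sum_a|u_a(\theta)|,\qquad \sqrt{L^*}\le\sum_a\|u_a\|_{L^2(\pi)}. \tag{10}
$$

A *cell system* with constants $c_0,\omega>0$ consists of $5m$ disjoint open sets $C$ and smooth functions $\chi_C:\mathbb R^p\to[0,1]$ such that:

- the closed support of $\chi_C$ lies in $C$, and its first two derivatives are bounded;
- $\pi(C)\le1/(5m)$ and $\mathbb E_\pi\chi_C^2\ge c_0/m$;
- $\nabla\chi_C=\sum_a\chi_{C,a}v_a$, where the $\chi_{C,a}$ vanish outside $C$ and $\sum_a\sup|\chi_{C,a}|\le\omega$.

**Lemma A.1.** *Assume (9) and $p\ge2$, and fix a cell system. Let $1\le k\le\min\{p,m\}$ be an integer and let $0<h\le\sqrt m/k$. Consider the functions*
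$$
g(\theta)=v_1^\top\theta+\sum_{C\in\mathcal C}\frac h\omega\,\chi_C(\theta)\,s_C(\omega\,b_C^\top\theta), \tag{11}
$$
*where $\mathcal C$ contains at most $k$ cells, each $b_C$ is a menu vector, and $s_C\in\{\pm\sin,\pm\cos\}$. Each has $|\sqrt o-1|\le2h$ on the cells in $\mathcal C$, and $o=1$ elsewhere. For every $m$-call procedure, one of them has*
$$
\mathbb EL(\hat w)\ge\big(1+\sigma^2(\sqrt z+z)\big)L^*,\qquad z=\frac{pkh^2}m,\quad\sigma=\frac{c_0}{128}.
$$

*Proof.* The gradient of one summand in (11) is
$$
h\chi_C\,s_C'(\omega b_C^\top\theta)\,b_C+\frac h\omega\,s_C(\omega b_C^\top\theta)\,\nabla\chi_C. \tag{12}
$$
It has the form $\sum_au_av_a$, with coefficients vanishing outside $C$ and $\sum_a\sup|u_a|\le2h$. The claims about $o$ follow from (10) and $o\ge\|\nabla g\|^2$.

**Step 1: a random objective.** Form $k$ disjoint groups of $n_0=\lceil4m/k\rceil$ cells, which is possible because $kn_0\le5m$. In each group $j$, mark one cell uniformly at random. Give the group a label $(\xi_j,b_j,s_j)$, where $\xi_j$ is Bernoulli$(\sigma)$, $b_j$ is a menu vector drawn from $\nu$, and $s_j$ is uniform on $\{\pm\sin,\pm\cos\}$. All these choices are independent.

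Let $g_j$ be $\xi_j$ times the corresponding summand on the marked cell, and let $g=v_1^\top\theta+\sum_jg_j$. For the rest of this proof, $\mathbb E$ also averages over $g$.

Averaging over $s_j$ gives $\mathbb Es_j=\mathbb Es_j'=\mathbb Es_js_j'=0$ and $\mathbb E(s_j')^2=1/2$ pointwise. So for any marked cell, (9) and (12) give
$$
\mathbb E_{\rm label}\nabla g_j(\theta)=0,\qquad
\mathbb E_{\rm label}\mathbb E_\pi\nabla g_j\nabla g_j^\top\succeq\kappa I,\qquad \kappa=\frac{\sigma c_0h^2}{2pm}. \tag{13}
$$

**Step 2: the best design.** Let $A=\sum_j\xi_j$. By (10),
$$
\sqrt{L^*}\le1+2Ah/\sqrt{5m}\le1+Ah/\sqrt m .
$$
We have $\mathbb EA=\sigma k$, $\mathbb EA^2\le\sigma k^2$ and $kh/\sqrt m\le\min\{1,\sqrt z\}$. Therefore
$$
\mathbb EL^*\le1+3\sigma\min\{1,\sqrt z\}. \tag{14}
$$

**Step 3: many groups are missed.** Call a group *found* if some call lands in its marked cell. Fix the procedure's random seed and every choice except the mark of group $j$. Suppose the run on $g-g_j$ visits $e$ distinct cells of that group.

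The run on $g$ agrees with this run until it visits the marked cell. So group $j$ is found with probability $e/n_0$, while the expected number of calls in the group is at least
$$
\sum_{i=1}^e\Big(1-\frac{i-1}{n_0}\Big)\ge\frac e2 .
$$
Averaging and summing over groups, the expected number found is at most $2m/n_0\le k/2$. The number $U\le k$ of groups not found thus satisfies
$$
\mathbb E\sqrt U\ge\mathbb EU/\sqrt k\ge\sqrt k/2 .
$$

**Step 4: the cost of missed groups.** Let $\mathcal F$ be generated by the seed, all the marks, the set of found groups, and their labels. The output $\hat w$ is $\mathcal F$-measurable. Changing the labels of missed groups does not change the run. Given $\mathcal F$, those labels are therefore still independent with their original laws.

Put $\mu=v_1+\sum_{j\text{ found}}\mathbb E_\pi\nabla g_j$. By (13) and Jensen's inequality,
$$
W:=\mathbb E\big[\mathbb E_\pi\nabla g\nabla g^\top\mid\mathcal F\big]\succeq\mu\mu^\top+\kappa UI .
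$$
For $M\succ0$, Cauchy–Schwarz gives $\operatorname{Tr}(WM^{-1})\operatorname{Tr}M\ge(\operatorname{Tr}W^{1/2})^2$. Apply this to $M(\hat w)+\epsilon I$ and let $\epsilon\downarrow0$ to get
$$
\sqrt{\mathbb E[L(\hat w)\mid\mathcal F]}\ge\operatorname{Tr}W^{1/2}\ge v_1^\top\mu+(p-1)\sqrt{\kappa U}.
$$
Whether group $j$ is found does not depend on its own label, so (13) gives $\mathbb Ev_1^\top\mu=1$. Moreover,
$$
(p-1)\sqrt\kappa\;\mathbb E\sqrt U\ge\frac p4\sqrt{\kappa k}=\sqrt{\sigma c_0z/32}=2\sigma\sqrt z .
$$
By Jensen's inequality,
$$
\mathbb EL(\hat w)\ge(1+2\sigma\sqrt z)^2. \tag{15}
$$

**Step 5: comparison.** Inequalities (14) and (15) give
$$
\mathbb EL(\hat w)-\mathbb EL^*\ge\sigma\sqrt z+4\sigma^2z\ge\sigma^2(\sqrt z+z)\,\mathbb EL^*,
$$
because $\sigma\le1/4$ and $\mathbb EL^*\le4$. Some realization of $g$ therefore satisfies the claim. ∎

Multiplying all the functions (11) by one positive constant changes neither the ratio $L/L^*$ nor the information in a call. We use this freedom in A.4 and A.7.

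### A.4 Proof of Theorem 4.2

Since $\pi$ has a density, we can cut $\mathbb R^p$ along its first coordinate into $5m$ open slabs of mass $1/(5m)$. In each slab, choose a smooth compactly supported $\chi_C$ with values in $[0,1]$ and $\mathbb E_\pi\chi_C^2\ge1/(10m)$. Expanding the gradients in a basis of menu vectors gives a cell system with $c_0=1/10$ and some finite $\omega$.

Since $\bar m\ge1$, we may set
$$
k=\min\{p,\lfloor\bar m^\alpha\rfloor\},\qquad h=\frac{\sqrt R}6\Big(\frac mk\Big)^{1/(2q)} .
$$
Then $1\le k\le m$. Using $\alpha(2-1/q)=1-1/q$,
$$
\frac{k^2h^2}m=\frac{k^{2-1/q}}{36\,\bar m^{1-1/q}}\le\frac1{36},
$$
so Lemma A.1 applies.

The perturbed cells have total mass at most $k/(5m)\le1/5$. Hence $\mathbb E_\pi o\ge4/5$, and
$$
\|\sqrt o\|_{L^{2q}(\pi)}\le1+2h(k/m)^{1/(2q)}=1+\frac{\sqrt R}3\le\frac56\sqrt R .
$$
After multiplication by $\sqrt{5/4}$, every function (11) satisfies Assumption 3.2.

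Finally, $z=\frac p{36}(k/\bar m)^{1-1/q}$. If $\eta\le1$, then $k=p$ and $\sqrt z=\Delta_p/6$. If $\eta>1$, then $k\ge\bar m^\alpha/2$ and $z\ge\eta/72=\Delta_p/72$. In both cases the lemma gives the result. ∎

### A.5 Proof of Corollary 5.1

For $0<\delta\le1$, the condition $\Delta_p\le\delta$ is equivalent to $m\ge p(pR/\delta^2)^{q'}$. Taking $\delta=\varepsilon/5$ in Corollary 3.3 gives the upper bound.

At $m=\lceil R^{q'}\rceil$ we have $\bar m\le2$, and so $\Delta_p>1$. By Theorem 4.2, this many calls do not suffice when $\varepsilon<c$. The theorem therefore applies at $m(\varepsilon)$, where it forces $\Delta_p\le\varepsilon/c$. This is the lower bound. ∎

### A.6 Proof of Proposition 6.1

Choose a smooth $\zeta$ that vanishes on $(-\infty,0]$, with $0\le\zeta'\le1/2$, $|\zeta''|\le1$, and $\zeta'=1/2$ on $[1,\infty)$. For $0<\delta\le1/2$, let
$$
g(\theta)=\theta_1+\delta\theta_2+\zeta(\theta_2-T).
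$$
Then $\beta_2\le1$, $1\le o\le4$, and $L^*\le L(1/2,1/2)\le4$.

Choose $T$ so that, with probability at least $0.99$, all $m$ draws have $\theta_2<T$. On this event the empirical criterion is $1/w_1+\delta^2/w_2$, whose minimizer has $\hat w_2\le\delta$. Thus $L(\hat w)\ge\pi(\theta_2>T+1)/(4\delta)$, which exceeds $4A$ for small $\delta$. ∎

### A.7 Proof of Theorem 6.2

Let $r=\lceil\log_2(5m)\rceil\le p$. As cells, take $5m$ of the open orthants determined by the signs of the first $r$ coordinates. Each has mass $2^{-r}\in(1/(10m),1/(5m)]$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. Let $C_1\ge1$ bound $|\psi'|$ and $|\psi''|$. For the cell with signs $\epsilon_1,\dots,\epsilon_r$, put
$$
\chi_C(\theta)=\prod_{l=1}^r\psi(r\epsilon_l\theta_l).
$$
The standard normal density is below $0.4$, so
$$
\mathbb E_\pi\chi_C^2\ge2^{-r}(1-0.8/r)^r\ge\frac1{50m}.
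$$
Each of the $r$ nonzero partial derivatives is at most $C_1r$ in absolute value. We thus have a cell system with $c_0=1/50$ and $\omega=C_1r^2$.

Also $\|\nabla\chi_C\|\le\omega$ and $\|\nabla^2\chi_C\|\le C_1^2r^3\le\omega^2$. Since the cells are disjoint, every function (11) has $\|\nabla^2g\|\le4h\omega$. Take
$$
h=\frac1{8\omega},\qquad k=\min\{p,\ m,\ \lfloor\sqrt m/h\rfloor\},
$$
and multiply the functions (11) by $3/2$. Then $\beta_2\le3/4$ and $\sqrt o\in[9/8,15/8]$ everywhere.

If $k=p$, then $\sqrt z=ph/\sqrt m$. Otherwise $k\ge c_1\sqrt m/h$ for a universal $c_1>0$, because $1/h=O(\log^2(2m))=O(\sqrt m)$. In that case $z\ge c_1ph/\sqrt m$. Lemma A.1 completes the proof. ∎

### A.8 Proof of Theorem 6.3

**Step 1: one parameter value for each price.** We have $\partial_xf=-Q\,(1-\theta_1x(1-Q))$. For $\theta_1>0$, the optimal price is the unique positive root of $\theta_1x(1-Q)=1$. Differentiating in $\theta$ at that root gives $D=(Q^2,\,Qx^*)$.

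For small $\delta>0$, define
$$
\vartheta^a=\Big(\log\frac\delta{1-\delta}-\frac1\delta,\ \ \frac1{\delta(1-\delta)y_a}\Big),\qquad a=1,\dots,K.
$$
At $\vartheta^a$, substitution shows that $x^*=(1-\delta)y_a$ and $Q(x^*,\vartheta^a)=1-\delta$. Hence $D=(1-\delta)^2(1,y_a)$.

At price $y_a$, the exponent $\theta_0+\theta_1y_a$ equals $\log\frac\delta{1-\delta}+\frac1{1-\delta}$. So $V_\delta:=V(y_a,\vartheta^a)$ does not depend on $a$ and has order $\delta$. At every other price in the menu, the exponent has magnitude of order $1/\delta$. Consequently
$$
\epsilon:=\max_{b\ne a}V(y_b,\vartheta^a)/V_\delta\to0\qquad\text{as }\delta\to0.
$$
With $B=(1-\delta)^4/V_\delta$, we have
$$
\frac B{w_a+\epsilon}\le\ell_{\vartheta^a}(w)\le\frac B{w_a}. \tag{16}
$$
The upper bound uses experiment $a$ alone. The lower bound is Cauchy–Schwarz with the vector $(1,0)$. In particular, $B/2\le o\le B$ once $\epsilon\le1$.

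**Step 2: a random prior.** Let $k=\min\{K,\lfloor\sqrt m\rfloor\}$, $z=Kk/m$ and $\sigma=1/100$. Set aside $k$ pieces of probability mass, each of size $1/(2m)$, and put the remaining mass on $\vartheta^1$. Independently assign each piece to $\vartheta^1$ with probability $1-\sigma$, and otherwise to a uniform choice among $\vartheta^2,\dots,\vartheta^K$. Let $\pi_a$ be the resulting mass of $\vartheta^a$, and let $A$ count the pieces not assigned to $\vartheta^1$. From here on, $\mathbb E$ also averages over this prior.

By (16), $\sqrt{L^*/B}\le\sum_a\sqrt{\pi_a}\le1+A/\sqrt m$. As in (14),
$$
\mathbb EL^*/B\le1+3\sigma\min\{1,\sqrt z\}.
$$

**Step 3: the cost of missed pieces.** Let $\mathcal F$ record the procedure's seed, the piece (if any) that produced each draw, and the assignments of those pieces. The number $U$ of pieces never drawn has $\mathbb EU\ge k/2$, so $\mathbb E\sqrt U\ge\sqrt k/2$.

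Write $\bar\pi_a=\mathbb E[\pi_a\mid\mathcal F]$. Then $\mathbb E\bar\pi_1=1-\sigma k/(2m)$, and $\bar\pi_a\ge\sigma U/(2m(K-1))$ for $a\ge2$. Using $\sqrt{\bar\pi_1}\ge\bar\pi_1$, $K-1\ge K/2$ and $k/m\le\sqrt z$,
$$
\mathbb E\sum_a\sqrt{\bar\pi_a}\ge1-\frac\sigma2\sqrt z+\frac{\sqrt{\sigma z}}4=1+2\sigma\sqrt z .
$$
By (16), Cauchy–Schwarz and Jensen's inequality,
$$
\frac{\mathbb EL(\hat w)}B\ge\mathbb E\sum_a\frac{\bar\pi_a}{\hat w_a+\epsilon}\ge\frac{(1+2\sigma\sqrt z)^2}{1+K\epsilon}.
$$
The comparison in Step 5 of Lemma A.1 now gives a prior with ratio at least
$$
\frac{1+\sigma^2(\sqrt z+z)}{1+K\epsilon}.
$$
Finally, $\sqrt z+z\ge K/(2\sqrt m)$. Choosing $\delta$ small enough, depending only on $m$ and the prices, proves the theorem with $c=\sigma^2/4$. ∎
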